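# Sharp topological thresholds for the regularity constant of the medial axis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aaron's convergence rates for the λ-medial axis hold for $(K,r_0)$-regular sets, whose radius function is $K$-Lipschitz on the medial axis with $K<1$. We ask how small $K$ can be when only the topology of the set is prescribed. We prove that every smooth compact domain of $\mathbb R^d$ is isotopic to a regular set with $K=\sqrt{(d-1)/(2d)}$, and that this constant is optimal in every dimension. In $\mathbb R^2$ and $\mathbb R^3$ we determine the best constant of every domain. In $\mathbb R^3$ it takes three values: $0$ for handlebodies and thickened surfaces, $1/2$ for the other domains of Matveev complexity zero, and $1/\sqrt3$ for all the rest.

**Keywords:** Geometric inference, medial axis, rolling condition, spine, Matveev complexity

## 1 Introduction

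Let $S\subset\mathbb R^d$, $d\ge2$, be compact. For $x\in S$, put $r(x)=d(x,\partial S)$ and let $\Gamma(x)$ be the set of points of $\partial S$ nearest to $x$.

**Definition 1.** The inner medial axis $\mathcal M=\mathcal M(S)$ is the set of $x\in S$ for which $\Gamma(x)$ has at least two points.

Aaron [1] estimates $\mathcal M$ from a sample on $S$ at the rate $(\ln n/n)^{2/(d+1)}$. She assumes a rolling condition, that $\mathcal M$ is closed, and that $r$ is $K$-Lipschitz on $\mathcal M$ with $K<1$. This is a strong geometric hypothesis: a non-circular ellipse fails it, because its medial axis is an open segment. We study its topological content. *Which shapes have a regular version, and what does the constant $K$ say about the shape?*

Two lines of earlier work are related to this question. The first studies the structure of medial axes and cut loci. Damon [8] relates generic medial axes in $\mathbb R^3$ to the topology of the region. Crasta and Fragalà [7] characterize planar domains with $r$ constant on the axis. Weinstein [16] obtains cut loci without conjugate points by changing the metric.

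The second line is the closest, and it bounds the curvature of the boundary. For bodies of $\mathbb R^3$ with principal curvatures in $[-1,1]$, Lagunov and Fet [11, 12] found the inradius thresholds $2/\sqrt3-1$ and $\sqrt{3/2}-1$. Alexander and Bishop [2, 3] showed that a Riemannian manifold which is thin relative to its curvature bounds has a triply branched cut locus. They classified such 3-manifolds when the boundary is simply connected, and found that they have complexity zero.

We take two ideas from this second line: counting nearest points by their mutual angles, and thickening a polyhedron that has the angles of a soap film. In those papers thinness excludes focal points, so the cut locus is itself a polyhedron. For a regular set $\Gamma(x)$ may be a continuum, and a polyhedron has to be extracted from $\mathcal M$. We also need a construction for every isotopy class and an obstruction in every dimension.

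Section 2 gives the hypotheses, the results, their consequences for estimation, and the proofs. Section 3 lists examples.

## 2 Shape hypothesis and main results

### 2.1 Shape hypothesis

**Definition 2** ([1]). Let $r_0>0$ and $0\le K<1$. A compact set $S$ is *$(K,r_0)$-regular* if:

1. every point of $\partial S$ lies on the boundary of two open balls of radius $r_0$, one in $S$ and one in $S^c$;
2. $\mathcal M$ is closed;
3. $|r(x)-r(y)|\le K\|x-y\|$ for all $x,y\in\mathcal M$.

By condition 1, $S$ is a $\mathcal C^1$ manifold with boundary [15].

A *domain* is a compact connected smooth $d$-dimensional submanifold of $\mathbb R^d$. Two sets are *isotopic* if a compactly supported isotopy of homeomorphisms of $\mathbb R^d$ takes one to the other.

**Definition 3.** For a domain $\Omega$, let $K(\Omega)$ be the infimum of the $K$ such that $\Omega$ is isotopic to a $(K,r_0)$-regular set for some $r_0>0$.

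The relevant constants are
$$K_j=\sqrt{\frac{j-1}{2j}},\qquad R_j=(1-K_j^2)^{-1/2}=\sqrt{\frac{2j}{j+1}}.$$
Thus $K_1=0$, $K_2=1/2$, $K_3=1/\sqrt3$, and $K_j$ increases to $1/\sqrt2$.

Our regular sets are built on a smooth version of the simple spines of [14].

**Definition 4.** A compact set $\Sigma\subset\mathbb R^d$ is a *foam* if, near each $x\in\Sigma$, it is the set where $\max(f_0,\dots,f_k)$ is attained at least twice. Here the $f_a$ are smooth, equal at $x$, and have affinely independent gradients at $x$. The integer $k$ is the *order* of $x$, and the sets $C_a=\{f_a=\max_b f_b\}$ are the local *cells*. The order of $\Sigma$ is the largest order of its points.

Cutting $\mathbb R^d$ along $\Sigma$ gives a manifold with corners. Take a smooth vector field on it that points strictly inward along every face. Follow the trajectories issuing from the boundary, each for a positive time depending continuously on its starting point. We call the set swept out a *thickening* of $\Sigma$.

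Near $\Sigma$, the function $d(\cdot,\Sigma)$ increases along these trajectories. Every thickening is therefore isotopic to $\{d(\cdot,\Sigma)\le\varepsilon\}$ for all small $\varepsilon$. We call $\Sigma$ a *spine* of $\Omega$ if its thickenings are isotopic to $\Omega$ with finitely many disjoint interior balls removed.

**Proposition 1.** *Every domain has a spine.*

*Proof.* Let $\delta>0$ be less than half the reach of $\partial\Omega$. Let $s$ be a smooth function, negative exactly on the interior of $\Omega$, which equals the signed distance within distance $\delta$ of $\partial\Omega$. Take a finite $\eta$-dense set $P\subset\partial\Omega$, and put $o_p=p-\delta\nabla s(p)$ for $p\in P$. For small $\eta$ we have $\langle\nabla s(x),x-o_p\rangle\ge\delta/2$ whenever $\|x-p\|\le2\eta$.

Consider $f_0=Ts$ and $f_p=-\|x-p\|^2-c_p$, with $T$ large and the $c_p>0$ small. By Sard's theorem, for almost every choice of the $c_p$, the set where the maximum of these functions is attained twice is a foam.

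The convex polyhedron $\{f_p\ge f_q\text{ for all }q\in P\}$ has $o_p$ in its interior, and $f_p(o_p)>f_0(o_p)$. A point of this polyhedron with $f_0=f_p$ is close to $\partial\Omega$, hence within $2\eta$ of $p$. At such a point $f_0-f_p$ increases strictly along the ray from $o_p$. So the compact region where $f_p$ is largest is star-shaped about $o_p$, and the field $o_p-x$ points strictly into it.

Along the normal segments of depth $\delta$, every $f_0-f_p$ is strictly monotone. Hence the field $\nabla s$ carries the boundary of the region where $f_0$ is largest onto $\partial\Omega$. Stopping the trajectories at $\partial\Omega$ and at small spheres about the $o_p$ gives the required thickening. □

### 2.2 Main results

**Theorem 1.** *Let $d\ge2$.*

1. *Every domain of $\mathbb R^d$ is isotopic to a $(K_d,r_0)$-regular set, for some $r_0>0$.*
2. *For $2\le j\le d$ there is a domain $\Omega_{j,d}\subset\mathbb R^d$ that is isotopic to a $(K_j,r_0)$-regular set, and is not homeomorphic to any regular set with constant $K<K_j$.*

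The first threshold, $1/2$, gives the same obstruction in all dimensions.

**Theorem 2.** *Let $S$ be connected and $(K,r_0)$-regular with $K<1/2$. Then every connected covering space of $S$ has at most two boundary components.*

Round discs and annuli have $K=0$, so these two theorems settle the planar case.

**Corollary 1.** *A planar domain has $K(\Omega)=0$ if it is a disc or an annulus, and $K(\Omega)=1/2$ otherwise.*

For $d=3$ we recall Matveev's complexity [14]. A polyhedron is *almost simple* if all its links embed in the 1-skeleton of a tetrahedron. A *true vertex* is a point whose link is that whole 1-skeleton. The complexity $c(\Omega)$ is the least number of true vertices of an almost simple polyhedron onto which $\Omega$ collapses.

**Theorem 3.** *For every domain $\Omega\subset\mathbb R^3$,*
$$K(\Omega)=\begin{cases}0&\text{if }\Omega\text{ is a handlebody, or }F\times[0,1]\text{ with }F\text{ a closed surface},\\[2pt] 1/2&\text{if }c(\Omega)=0\text{ and }\Omega\text{ is not of that form},\\[2pt] 1/\sqrt3&\text{if }c(\Omega)>0.\end{cases}$$

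### 2.3 Applications

**Medial axis estimation.** By Theorem 1, the hypotheses of [1] exclude no isotopy type of support. The factor $(1+K)/(1-K)$ in inequality (6) of [1] can be kept below $3+2\sqrt2$, whatever the topology and the dimension. By Theorem 2, it is at least $3$ for any connected support with two cavities. We claim no uniform lower bound on $r_0$.

**Manifold estimation.** In the noise model of [1, Section 4], $r(x)$ is the amplitude of the noise at a point $x$ of the hidden set $\mathcal M$. The next result says how much variation of this amplitude the topology can force.

**Corollary 2.** *For every $R>R_d$, every domain of $\mathbb R^d$ is isotopic to a regular set with $\sup_{\mathcal M}r\le R\inf_{\mathcal M}r$. Every subset of $\mathbb R^d$ that is homeomorphic to $\Omega_{d,d}$ and satisfies the rolling condition has $\sup_{\mathcal M}r\ge R_d\inf_{\mathcal M}r$.*

In particular a ratio of $\sqrt2$ always suffices, and no smaller ratio suffices in all dimensions.

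### 2.4 Proofs

We begin with some notation. Let $S$ be $(K,r_0)$-regular and put $\kappa=1-2K^2$. For $p\in\partial S$, let $m(p)$ be the centre of the largest ball of $S$ tangent at $p$. Centres of maximal balls lie in $\overline{\mathcal M}$ [13], so $m(p)\in\mathcal M$. It is the only $x\in\mathcal M$ with $p\in\Gamma(x)$. Hence $m$ has a closed graph and is continuous.

The set
$$I=\{(y,p):p\in\Gamma(y)\}=\{(y,p):p\in\partial S,\ y\in[p,m(p)]\}$$
is thus homeomorphic to $\partial S\times[0,1]$. Moving along the segments $[p,m(p)]$ gives a deformation retraction of $S$ onto $\mathcal M$, also written $m$. Since $r(y)=r(m(y))-\|y-m(y)\|$, condition 3 gives
$$r(y)\le r(x)+K\|x-y\|\qquad(x\in\mathcal M,\ y\in S).\tag{1}$$
For $x\in\mathcal M$, let $U(x)=\{(p-x)/r(x):p\in\Gamma(x)\}$.

**Lemma 1.** *Let $x\in\mathcal M$.*

1. *The convex hull of $U(x)$ contains a vector of norm at most $K$.*
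2. *If $u,u'$ lie in different components of $U(x)$, then $\langle u,u'\rangle\le-\kappa$.*
3. *If $K<K_j$, then $\Gamma(x)$ has at most $j$ components.*

*Proof.* Let $w$ be the shortest vector of $\operatorname{conv}U(x)$. The first variation of distance gives $r(x-tw)=r(x)+t\|w\|^2+o(t)$ as $t\downarrow0$. By (1), $\|w\|\le K$.

For the second point we may assume that $u$ and $u'$ make an angle $2\theta<\pi$. Split $\Gamma(x)$ into two disjoint compact sets that separate the corresponding points, and take disjoint compact neighbourhoods $N,N'$ of these sets. Consider the short arc from $x+tu$ to $x+tu'$ on the sphere of radius $t$ about $x$. For small $t$, all nearest points along this arc lie in $N\cup N'$. One end projects into $N$ and the other into $N'$.

By connectedness some point $y$ of the arc projects into both, so $y\in\mathcal M$. The vector $y-x$ makes an angle at most $\theta$ with $u$ or with $u'$. Therefore
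$$r(x)-Kt\le r(y)\le r(x)-t\cos\theta+O(t^2).$$
Hence $\cos\theta\le K$, that is, $\cos2\theta\le-\kappa$.

Finally, vectors $u_0,\dots,u_j$ in distinct components satisfy $0\le\|\sum u_a\|^2\le(j+1)(1-j\kappa)$. This forces $K\ge K_j$. □

**Labels.** Let $\tilde S\to S$ be a covering and $\ell$ a locally constant function on $\partial\tilde S$. For $\tilde y$ above $y$ and $p\in\Gamma(y)$, lift $[y,p]$ starting from $\tilde y$. The *label* of $p$ is the value of $\ell$ at the end of this lift. It is locally constant in $(\tilde y,p)$.

The set $L(\tilde y)$ of labels is therefore finite, with at most as many elements as $\Gamma(y)$ has components. Moreover,
$$L(\tilde z)\subset L(\tilde y)\quad\text{for }\tilde z\text{ near }\tilde y.\tag{2}$$
These facts use only the rolling condition.

#### Construction of regular sets

**Proposition 2.** *Suppose that $\Omega$ has a spine of order at most $j$. Let $K_j<K<1$, or let $j=d$ and $K=K_d$. Then $\Omega$ is isotopic to a $(K,r_0)$-regular set.*

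*Proof.* Let $\Sigma$ be the spine and put $R=(1-K^2)^{-1/2}$.

*Step 1: adjusting the angles.* The points of order $k$ form a submanifold $\Sigma_k$ of codimension $k$. At $x\in\Sigma_k$, the gradients $\nabla f_a$ are the vertices of a $k$-simplex parallel to the normal space. Its edges are normal to the walls, so $\Sigma$ determines it up to translation and dilation. By polar decomposition there is a unique trace-free symmetric endomorphism $H(x)$ of the normal space such that $e^{-H(x)}$ makes this simplex regular. It depends smoothly on $x\in\Sigma_k$.

We claim that for every $\eta>0$ a smooth isotopy achieves two things. First, $\|H\|<\eta$ everywhere. Second, near each point of order $d$, the foam is defined by affine functions whose gradients form a regular simplex.

There are finitely many points of order $d$. At each of them $(f_a-f_0)_{a\ge1}$ is a chart, so an orientation-preserving germ takes $\Sigma$ to the affine regular model. Such a germ is realized by an isotopy supported in a small ball.

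Proceed by descending induction on $k$. Faces of a nearly regular simplex are nearly regular. So once $H$ is small enough at the points of order greater than $k$, the set $\{x\in\Sigma_k:\|H(x)\|\ge\eta\}$ is compact. Choose a smooth compactly supported $\chi:\Sigma_k\to[0,1]$ equal to $1$ on this set.

In a thin tubular neighbourhood of $\Sigma_k$, take the vector field $x+\nu\mapsto\chi(x)H(x)\nu$, cut off away from $\nu=0$. Its support avoids the points of higher order. Its time-one map fixes $\Sigma_k$ and multiplies the simplex of gradients by $e^{-\chi H}$. This replaces $H$ by $(1-\chi)H$ and proves the claim.

Let $s_{ab}$ be the signed distance to $\{f_a=f_b\}$, positive where $f_a>f_b$. For a regular $k$-simplex, the $k$ unit vectors $\nabla s_{ab}$, $b\ne a$, have mutual inner products $1/2$. Their normalized sum has inner product $1/R_k$ with each of them. We have $R_k<R$ unless $k=d$ and $K=K_d$, and in that case the model is exact. So for small $\eta$, each point of $\Sigma$ has a neighbourhood and fixed unit vectors $e_a$ such that, on that neighbourhood,
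$$\langle\nabla s_{ab},e_a\rangle\ge1/R\qquad(b\neq a).\tag{3}$$

*Step 2: making holes and eroding the cells.* Some components of $\mathbb R^d\setminus\Sigma$ correspond to the balls removed from $\Omega$. Call the others *outer*. Regard a point of order $1$ as an edge joining the components on its two sides. The resulting graph is connected, because the points of higher order have codimension at least $2$. Choose a spanning forest with exactly one outer component in each tree.

Flatten $\Sigma$ near the chosen points. This preserves (3), which is automatic at points of order $1$. Remove a small open round disc from each flat part, and call the result $\Sigma'$. Put
$$A=\{d(\cdot,\Sigma')\ge\varepsilon\},\qquad\rho=d(\cdot,A).$$
We claim that for small $\varepsilon$:

- (a) $\rho\le R\varepsilon$ everywhere;
- (b) a point with several nearest points in $A$ has two that are at least $2\varepsilon$ apart.

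Near a hole, $\Sigma'$ is a punctured hyperplane whose reach exceeds $\varepsilon$. A point $y\notin A\cup\Sigma'$, with projection $x$ on $\Sigma'$, has the single nearest point $x+\varepsilon(y-x)/\|y-x\|$ in $A$. A point of $\Sigma'$ has two antipodal nearest points at distance $\varepsilon$. Both claims hold there.

Cover the rest of $\Sigma'$ by finitely many neighbourhoods satisfying (3). Locally $A$ is the union of the sets $A_a=\{s_{ab}\ge\varepsilon\text{ for all }b\ne a\}$, which are at mutual distance at least $2\varepsilon$. If $y\in C_a$, then $y+R\varepsilon e_a\in A_a$. This gives (a).

For (b), it suffices to show that two nearest points $z,z'$ of $y$ in the same $A_a$ coincide. The Lagrange condition reads
$$z-y=\sum_b\lambda_b\nabla s_{ab}(z),\qquad\lambda_b\ge0,\quad\lambda_b=0\text{ unless }s_{ab}(z)=\varepsilon.\tag{4}$$
By (3) and (a), $\sum\lambda_b\le R^2\varepsilon$. When $\lambda_b>0$ we have $s_{ab}(z')\ge s_{ab}(z)$, so $\langle\nabla s_{ab}(z),z'-z\rangle\ge-C\|z'-z\|^2$, with $C$ independent of $\varepsilon$. Since $\|z-y\|=\|z'-y\|$,
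$$\|z'-z\|^2=-2\langle z-y,z'-z\rangle\le2CR^2\varepsilon\|z'-z\|^2.$$
Thus $z=z'$ for small $\varepsilon$.

*Step 3: regularity.* Fix $0<\tau\le\varepsilon/2$ and let $S=\{\rho\ge\tau\}$. By (b), $A$ has reach at least $\varepsilon$. So if $z+\tau u$ has nearest point $z\in A$, with $\|u\|=1$, then $\rho(z+tu)=t$ for $0\le t\le\varepsilon$ [9, Theorem 4.8]. The balls $B(z,\tau)\subset S^c$ and $B(z+\varepsilon u,\varepsilon-\tau)\subset S$ give the rolling condition with $r_0=\tau$.

On $S$ we have $r=\rho-\tau$, and $\mathcal M$ is the set of points with several nearest points in $A$. By (b) this set is closed. By (a) and (b),
$$\varepsilon-\tau\le r\le R\varepsilon-\tau\quad\text{on }\mathcal M.\tag{5}$$

Put $g=\sqrt{\rho^2-\varepsilon^2}$ on $\mathcal M$. Let $x,y\in\mathcal M$, and let $o$ be the midpoint of two nearest points of $x$ given by (b). Then $\|x-o\|\le g(x)$. Averaging the squared distances to these two points gives
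$$\rho(y)^2-\rho(x)^2\le\|y-o\|^2-\|x-o\|^2\le2g(x)\|x-y\|+\|x-y\|^2.$$
So $g$ is $1$-Lipschitz on $\mathcal M$. On the range $\varepsilon\le\rho\le R\varepsilon$, the derivative of $\rho=\sqrt{\varepsilon^2+g^2}$ with respect to $g$ is $\sqrt{1-\varepsilon^2/\rho^2}\le K$. This proves condition 3.

*Step 4: the isotopy class.* First carry out the construction without holes, and call the result $S_0$. Fix an inward field $X$ for $\Sigma$ before choosing $\varepsilon$. If $y\in C_a$ and $0<\rho(y)<\varepsilon$, the nearest point $z$ of $y$ lies in $A_a$. The faces that occur in (4) are within $O(\varepsilon)$ of $y$ and $z$. Hence $\langle X(y),z-y\rangle>0$ for small $\varepsilon$, so $\rho$ decreases strictly along $X$ on $\{0<\rho<\varepsilon\}$.

Each trajectory from $\Sigma$ starts with $\rho\ge\varepsilon$ and reaches $A$. It therefore crosses the level $\tau$ exactly once, transversally. So $S_0$ is a thickening of $\Sigma$.

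Near each hole $S_0$ is a slab, and $S$ is obtained by drilling a tunnel through it. Start from $S_0$ with the ball cavities filled, which is isotopic to $\Omega$. Remove the cavities one at a time, each with its tunnel, following the forest away from the outer components. Each step removes a ball that meets the current boundary in a disc, and this preserves the isotopy class. □

#### Proof of Theorem 1

A foam has order at most $d$, so the first part follows from Propositions 1 and 2. The second part uses a straightening argument, of the kind familiar from the theory of simplicial volume.

*Step 1: the domain.* Let $G$ be the group of maps $x\mapsto Dx+2z$ of $\mathbb R^j$, where $z\in\mathbb Z^j$ and $D$ is diagonal with entries $\pm1$ and determinant $1$. It consists of the even words in the reflections in the facets of $[0,1]^j$.

A product of reflections in two non-parallel facets fixes a vertex of the cube. A product of reflections in two parallel facets is a product of two such elements, since $j\ge2$. So $G$ is generated by the stabilizers of the vertices. The quotient $Q=\mathbb R^j/G$ is the double of the cube, a $j$-sphere. Let $V\subset Q$ be the finite image of $\mathbb Z^j$.

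We construct a domain $\Omega_j\subset\mathbb R^j$, a principal $G$-covering $\tilde\Omega_j$, and an equivariant map $\Phi:\tilde\Omega_j\to\mathbb R^j$ such that
$$\Phi\text{ induces a map }(\Omega_j,\partial\Omega_j)\to(Q,V)\text{ of nonzero degree.}\tag{6}$$

Let $EG$ be a contractible free $G$-complex and put $B=(EG\times\mathbb R^j)/G$. Then $\pi_1(B)=G$. Since stabilizers are finite, $B\to Q$ is an isomorphism in rational homology [5, Chapter VII]. The fibre over a point of $V$ is a classifying space of the corresponding stabilizer, so it is rationally acyclic.

Collapse each of these fibres to a point, obtaining a space $Y$. By van Kampen's theorem $Y$ is simply connected, and $Y\to Q$ is still a rational homology isomorphism. The rational Hurewicz theorem gives $\pi_j(Y)\otimes\mathbb Q\cong H_j(Y;\mathbb Q)$. So there is a map $\mathbb S^j\to Y$ whose composite $g:\mathbb S^j\to Q$ has nonzero degree.

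Over the proper open subset $g^{-1}(Q\setminus V)$ of $\mathbb S^j$, pull back the covering $EG\times\mathbb R^j\to B$ together with its projection to $\mathbb R^j$. Choose a smooth compact $j$-dimensional submanifold $W$ of this open set, whose interior contains all points sent by $g$ to distance at least $1/4$ from $V$.

Compose with an equivariant map of $\mathbb R^j$, equivariantly homotopic to the identity, that crushes radially the balls of radius $1/4$ about $\mathbb Z^j$. The new map sends $\partial W$ and the complement of $W$ into $V$. Its degree is then the sum of its degrees on the components of $W$. Take a component of nonzero degree and project it stereographically. This is $\Omega_j$, and (6) holds.

Put $\Omega_{d,d}=\Omega_d$. For $j<d$, let $S_j$ be a $(K_j,r_0)$-regular set isotopic to $\Omega_j$. Translate both sets, and the support of the isotopy, into $\{x_j>2r_0\}$. Define
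$$\varpi:\mathbb R^{j-1}\times\mathbb R^{d-j+1}\to\mathbb R^j,\qquad\varpi(x,z)=(x,\|z\|),$$
and let $\Omega_{j,d}=\varpi^{-1}(\Omega_j)\cong\Omega_j\times\mathbb S^{d-j}$.

The map $\varpi$ is $1$-Lipschitz. It preserves the distance between two points off the axis exactly when they lie in the same meridian half-space. So $\varpi^{-1}(S_j)$ satisfies the rolling condition, and its medial axis and radius function are the pullbacks of those of $S_j$. It is therefore $(K_j,r_0)$-regular, and it is isotopic to $\Omega_{j,d}$.

*Step 2: the obstruction.* Let $S$ be homeomorphic to $\Omega_{j,d}$ and satisfy the rolling condition. Pull back the covering and $\Phi$ by the projection $S\to\Omega_j$. Use the labels given by $\ell=\Phi:\partial\tilde S\to\mathbb Z^j$. We prove that
$$\text{some point of }\tilde S\text{ has at least }j+1\text{ labels.}\tag{7}$$
By Lemma 1(3), this gives $K\ge K_j$ when $S$ is regular.

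Suppose that (7) fails. Give $\tilde S$ the lifted length metric and put $Z_v=\{\tilde y:v\in L(\tilde y)\}$. By (2) and compactness of $S$, there is $\eta>0$ such that each ball of radius $2\eta$ meets at most $j$ of the sets $Z_v$, and only one if its centre is on $\partial\tilde S$. Define
$$\varphi_v=\big(\eta-d(\cdot,Z_v)\big)_+,\qquad\Phi'=\frac{\sum_v\varphi_v\,v}{\sum_v\varphi_v}.$$

The map $\Phi'$ is continuous and equals $\Phi$ on $\partial\tilde S$. Because $G$ acts affinely, both $\Phi'$ and the straight-line homotopy from $\Phi$ to $\Phi'$ are equivariant. This homotopy descends to maps $(S,\partial S)\to(Q,V)$.

The image of $\Phi'$ lies in countably many simplices of dimension at most $j-1$. So the induced map misses a point of $Q\setminus V$, and it has degree zero on a copy of $\Omega_j$. This contradicts (6). □

#### Proof of Corollary 2

The first statement follows from (5), with $K=K_d$ and $\tau$ small.

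For the second, take $\tilde y$ as in (7). Among $d+1$ unit vectors, two have inner product at least $-1/d$. So there are $p,q\in\Gamma(y)$ with different labels and $\|p-q\|\le2r(y)/R_d$.

Lift the ball $\overline B(y,r(y))$ through $\tilde y$. The ends of the lifted chord $[p,q]$ carry different labels. By (2), some point of the chord carries two. Its image $z$ lies in $\mathcal M$, and $r(z)\le\|p-q\|/2\le r(y)/R_d$. □

#### Proof of Theorem 2

Let $\tilde S$ be a connected covering with disconnected boundary, and label each boundary point by its component. By Lemma 1(3), every point has at most two labels. If every point had only one, (2) would make the label constant. So for some $a\ne b$ the set $E=\{\tilde x:L(\tilde x)=\{a,b\}\}$ is nonempty. It is closed by (2), and it lies in the preimage $\tilde{\mathcal M}$ of $\mathcal M$.

We show that $E$ is open in $\tilde{\mathcal M}$. Otherwise some $\tilde x\in E$ is a limit of points $\tilde x_n\in\tilde{\mathcal M}$ with a single label, say $a$. The sets $U(x_n)$ accumulate in the part $U_a$ of $U(x)$ labelled $a$. By Lemma 1(1), $\operatorname{conv}U_a$ contains a vector $w$ with $\|w\|\le K$. For $u\in U(x)$ labelled $b$, Lemma 1(2) gives
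$$-K\le\langle w,u\rangle\le2K^2-1.$$
This forces $K\ge1/2$, a contradiction.

The set $\tilde{\mathcal M}$ is a deformation retract of $\tilde S$, so it is connected, and $E=\tilde{\mathcal M}$. Every boundary component is a label at some point of $\tilde{\mathcal M}$. Hence $a$ and $b$ are the only components. □

#### Proof of Theorem 3

We use the following classical fact.

**Lemma 2.** *Let $W\subset\mathbb R^3$ be a compact connected tame 3-manifold, and let $F$ be a component of $\partial W$ with $\pi_1(F)\to\pi_1(W)$ onto. Then $W$ is obtained from a collar of $\partial W\setminus F$ and finitely many balls by attaching 1-handles.*

To see this, cut along compressing discs of $F$ as long as possible. By van Kampen's theorem the pieces inherit the hypothesis, and by the loop theorem the surjections become isomorphisms. By [10, Theorem 10.2] and Alexander's theorem, each piece is then a thickened closed surface or a ball, possibly with balls removed.

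**The value $0$.** A handlebody or a thickened surface is isotopic to a thin tube about a smooth compact surface, possibly with boundary. Such a tube is $(0,r_0)$-regular.

Conversely, suppose that $K(\Omega)<1/2$, and apply Theorem 2 to the universal covering. The indices in $\pi_1(\Omega)$ of the images of the boundary groups then sum to at most $2$. A single component of index $2$ is impossible, since $H_1(\partial\Omega;\mathbb Z/2)\to H_1(\Omega;\mathbb Z/2)$ is onto by Mayer–Vietoris.

If $\partial\Omega$ is connected, Lemma 2 shows that $\Omega$ is a handlebody. If it has two components, Lemma 2 applies to both. They then have the same genus, and $\Omega$ is a product.

**Complexity zero implies $K(\Omega)\le1/2$.** Take an almost simple polyhedron without true vertices onto which $\Omega$ collapses, and collapse it as far as possible. What remains is the union of a graph and a polyhedron $\Sigma$ whose links are circles or theta graphs [14, Chapter 2]. Along its singular circles $\Sigma$ is a bundle of tripods, so it can be smoothed to a foam of order at most $2$. Thus $\Omega$ is obtained from a thickening of $\Sigma$ and some balls by attaching 1-handles.

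Add to $\Sigma$ a sphere inside each ball. Extend the cores of the handles until they end at distinct points of order $1$. Add the lateral surface of a thin cylinder about each core. Each cylinder encloses a new ball and, after bending the sheets at its ends, creates two circles of order $2$. We obtain a spine of order at most $2$, and Proposition 2 applies.

**A constant $K<1/\sqrt3$ implies complexity zero.** Together with Theorem 1(1), this will finish the proof. Let $S$ be $(K,r_0)$-regular and homeomorphic to $\Omega$, with $\kappa>1/3$. By Lemma 1, every $\Gamma(x)$ has at most three components.

*Step 1: charts.* Let $x\in\mathcal M$, and partition $\Gamma(x)$ into nonempty unions of components $\Gamma_0,\dots,\Gamma_k$, where $k\le2$. Let $U_a$ be the corresponding parts of $U(x)$. Take disjoint compact neighbourhoods $N_a$ of $\Gamma_a$ in $\partial S$, and put $r_a=d(\cdot,N_a)$. Near $x$, all nearest points lie in $\bigcup N_a$, so $r=\min_ar_a$. There we put $Z_a=\{r_a=r\}$.

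We claim that $(r_a-r_0)_{1\le a\le k}$ can be completed to a topological chart at $x$. Clarke's theorem [6] states that a Lipschitz map whose generalized Jacobians at a point are all invertible is a local homeomorphism there. The generalized gradient of $r_a$ at $x$ lies in $-\operatorname{conv}U_a$.

It therefore suffices to find a $k$-dimensional subspace $E$ with the following property: whenever $w_a\in\operatorname{conv}U_a$, $\sum\lambda_a=0$ and $\lambda\neq0$, the vector $\sum\lambda_aw_a$ is not orthogonal to $E$. The projection onto $E^\perp$ then completes the chart.

The case $k=0$ is trivial. For $k=1$, the two convex hulls are disjoint by Lemma 1(2), and a strictly separating direction spans $E$. For $k=2$, fix $u_a\in U_a$ and let $E=\operatorname{span}(u_1-u_0,u_2-u_0)$. Put $\mu_{ab}=\langle w_a,u_b\rangle+\kappa$, so that $\mu_{ab}\le0$ for $a\ne b$. Since $\|\sum w_a\|^2\le3-6\kappa<1$, we have $\sum_a\mu_{ab}>3\kappa-1>0$. Now
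$$\Big\langle\sum_a\lambda_aw_a,\,u_b\Big\rangle=\lambda_b\sum_a\mu_{ab}+\sum_a(\lambda_a-\lambda_b)\mu_{ab}.$$
This is positive when $\lambda_b$ is the largest coefficient and negative when it is the smallest. The claim follows.

In the chart, the $Z_a$ and their intersections are convex cones. The set where two of them meet is empty, a plane, or three half-planes with a common edge.

*Step 2: neighbourhoods.* Now let the $\Gamma_a$ be the components of $\Gamma(x)$, and fix $a$. We construct a compact contractible neighbourhood $D$ of $x$ in $Z_a$ such that, in
$$J=\{(y,p):y\in D,\ p\in\Gamma(y)\cap N_a\},$$
all pairs with $y\in\mathcal M$ lie in one component.

Write $w=y-x$, and let $h_b$ be the support function of $U_b$. Let $u$ be any unit vector pointing from $y$ to a nearest point of $N_b$. Uniformly as $w\to0$,
$$d(u,U_b)=o(1),\qquad r(x)-r_b(y)=h_b(w)+o(\|w\|)=\langle u,w\rangle+o(\|w\|).\tag{8}$$
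The first relation holds by compactness. The others follow from it and from
$$h_b(w)-O(\|w\|^2)\le r(x)-r_b(y)\le\langle u,w\rangle+O(\|w\|^2).$$

Fix $K<K'<1$ and put $\Lambda=(K'-K)^{-1}+(1-K')^{-1}$. For small $t>0$, let
$$\phi(y)=r_a(y)-r(x)+K'\|w\|,\qquad D=\{y\in Z_a:\phi(y)\le t,\ \|w\|\le\Lambda t\}.$$
By Lemma 1(2) and convex separation, there are a unit vector $e$ and $\gamma>0$ with $\langle u-u',e\rangle\ge\gamma$ for $u\in U_a$ and $u'\in U_b$, $b\ne a$. Let $\eta=1/(4\Lambda)$ and follow the field $-w/\|w\|+\eta e$. By (8), the right derivatives along it satisfy
$$\|w\|'\le-1+\eta,\qquad(r_a-r_b)'\le-\frac{r_a-r_b}{\|w\|}-\eta\gamma+o(1),\qquad\phi'\le-\frac{\phi}{\|w\|}+2\eta+o(1).$$
For small $t$ and $\|w\|\le\Lambda t$, the second derivative is negative where $r_a\ge r_b$, and the third is negative where $\phi\ge t$. So the flow preserves $D$ and contracts it to $x$ in bounded time.

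Let $(y,p)\in J$ with $y\in\mathcal M$. Condition 3 gives $\|y-x\|\le t/(K'-K)$. Move from $y$ towards $p$ by the distance $t/(1-K')$, reaching a point $y'$. Along the way $\phi$ decreases at rate at least $1-K'$. So we stay in $D$, and $\phi(y')\le0$.

By (8) and the homogeneity of $h_a$, every $z\in(x,y']$ satisfies
$$r(z)\le r_a(z)\le r(x)-(K'-o(1))\|z-x\|<r(x)-K\|z-x\|,$$
where $o(1)$ tends to $0$ with $t$. Thus $\phi(z)\le t$, and $z\notin\mathcal M$ by condition 3. The nearest point of $z$ is therefore unique and varies continuously, so it stays in $N_a$. We obtain a path in $J$ from $(y,p)$ that accumulates on the connected set $\{x\}\times\Gamma_a$. This proves the required property of $J$.

*Step 3: choosing a polyhedron.* For each $x\in\mathcal M$, take a ball $O$ about $x$ in the chart of Step 1, so small that each $Z_a\cap O$ lies in the corresponding set $D$ of Step 2. Finitely many such balls $O_i$, with centres $x_i$, cover $\mathcal M$. Write $N_{i,a}$, $Z_{i,a}$, $D_{i,a}$ and $J_{i,a}$ for the associated sets.

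Let $\mathcal R=\{(p,q):m(p)=m(q)\}$. Call an equivalence relation on $\partial S$ *admissible* if:

- its graph is an open and closed subset of $\mathcal R$;
- for all $i$, $a$ and $y\in\mathcal M\cap D_{i,a}$, the points of $\Gamma(y)\cap N_{i,a}$ are equivalent.

The relation $\mathcal R$ is admissible, and there are only finitely many admissible relations. Indeed, let $a\ne b$ and $y\in Z_{i,a}\cap Z_{i,b}\cap O_i$. Whether $\Gamma(y)\cap N_{i,a}$ and $\Gamma(y)\cap N_{i,b}$ lie in the same class is a locally constant function of $y$ on this connected set. So the relation is determined by how it groups the components of the finitely many sets $\Gamma(x_i)$.

Let $\sim$ be a minimal admissible relation. Let $\Sigma$ be the set of $x\in\mathcal M$ for which $\Gamma(x)$ contains at least two classes.

At any $x\in\mathcal M$, apply Step 1 to the partition of $\Gamma(x)$ into classes. Since $\sim$ is open and closed in $\mathcal R$, for $y$ near $x$ two points of $\Gamma(y)$ are equivalent exactly when they lie in the same $N_a$. Hence $\Sigma$ is compact, and in local charts it is a plane or three half-planes.

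Let $\hat S$ be the quotient of $I$ that identifies $(y,p)$ and $(y,q)$ when $p\sim q$. Above a neighbourhood of $x$ it is the disjoint union of the $Z_a$. So $\hat S$ is the manifold obtained by cutting $S$ along $\Sigma$, and it contains $\partial S$.

*Step 4: using minimality.* We show that, for every covering of $\hat S$, a section over $\partial S$ extends to $\hat S$.

Since $I\cong\partial S\times[0,1]$, the section extends to a lift $\sigma$ of the quotient map $I\to\hat S$. Declare $p\approx q$ when $p\sim q$ and $\sigma(m(p),p)=\sigma(m(q),q)$. Two lifts of one map agree on an open and closed set. So $\approx$ is an equivalence relation that is open and closed in $\mathcal R$.

By admissibility of $\sim$, the map $J_{i,a}\to\hat S$ factors continuously through $D_{i,a}$. The covering pulls back trivially to this contractible set. Hence $\sigma$ stays in one sheet on each component of $J_{i,a}$. By Step 2, $\approx$ is admissible. Minimality shows that $\approx$ equals $\sim$, so $\sigma$ descends to the required section.

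Every component of $\hat S$ contains a component $F$ of $\partial S$. Applying the extension property to a trivial double covering shows that it contains only one. Applying it to the covering associated with the image of $\pi_1(F)$ shows that $\pi_1(F)$ maps onto the fundamental group of that component.

*Step 5: conclusion.* A closed, locally tame subset of a triangulated 3-manifold is carried onto a subpolyhedron by a homeomorphism [4]. We may therefore regard $\Sigma$ as a subpolyhedron of the interior of $\Omega$, whose links are circles or theta graphs.

Remove an open regular neighbourhood of $\Sigma$. By Step 4, each remaining piece satisfies the hypothesis of Lemma 2, with $F$ its unique component of $\partial\Omega$. So $\Omega$ is obtained from the regular neighbourhood and some balls by attaching 1-handles. It collapses onto the union of $\Sigma$ and a graph attached at nonsingular points. This polyhedron is almost simple and has no true vertex. Hence $c(\Omega)=0$. □

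## 3 Practical aspects

Theorem 3 gives the best constant of familiar shapes in $\mathbb R^3$ without computing a medial axis. Link exteriors are placed in $\mathbb R^3$ by stereographic projection from a point of the link.

| Domain | $K(\Omega)$ |
|---|---|
| Ball, ball with one cavity, exterior of the unknot | $0$ |
| Ball with two or more spherical cavities | $1/2$ |
| Exterior of the trefoil | $1/2$ |
| Exterior of a hyperbolic link, such as the figure-eight knot | $1/\sqrt3$ |

A ball with spherical cavities collapses onto spheres joined by arcs. The trefoil exterior is Seifert fibred over a disc with cone points of orders $2$ and $3$. It collapses onto the preimage of an arc joining these points, which has no true vertex. Hyperbolic link exteriors have positive complexity [14, Chapter 2].

## 4 Future Work

Theorem 1 shows that $K(\Omega)$ takes each of the values $K_1,\dots,K_d$ and never exceeds $K_d$. For $d\le3$ it takes no other value. We do not know whether this remains true for $d\ge4$, since the proof of Theorem 3 relies on three-dimensional topology. We also leave open whether the infimum $1/2$ in Theorem 3 is always attained. The values $0$ and $1/\sqrt3$ are.
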